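# The Separable Parameter Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of a static parameter can be tracked with a fixed number of running sums when the log-likelihood is separable. The extended parameter filter obtains separability by Taylor approximation, but at any fixed order its error can grow without bound in time. We prove that a different separable approximation stays accurate at all times. The result covers analytic models with geometric mixing and forgetting, including strongly mixing state-space models. For these models, polylog$(1/\varepsilon)$ running sums of the *observations* give the posterior within $\varepsilon$ in expected KL-divergence, for every sequence length and every prior. The sums are also approximately sufficient in the sense of Le Cam. Neither identifiability nor nonsingular Fisher information is assumed. With $p$ parameters, $O(\log^{p}(1/\varepsilon))$ sums suffice when the sensor is known, and $O(\log^{2p}(1/\varepsilon))$ suffice in general. The exponent $p$ is optimal for sums over single observations, and longer windows save at most one. The theorem is false for models that are only $C^\infty$.

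## 1 Introduction

A filter that learns static parameters must summarize an ever longer observation sequence in a fixed amount of state. For independent observations, the Pitman–Koopman–Darmois theorem says that, under regularity conditions, an exact summary of fixed dimension exists only in exponential families (Koopman, 1936). Latent states usually destroy even this structure.

Storvik (2002) attaches a sufficient statistic of the hidden path to each particle. Erol et al. (2013) identify *separability* as the property that makes this possible. Their extended parameter filter (EPF) aims to reach all analytic models by making them separable through a Taylor expansion. Two problems remain. A fixed truncation introduces a bias that eventually exceeds the width of the posterior. In addition, statistics of hidden paths suffer from particle degeneracy (Kantas et al., 2015).

Huggins et al. (2017) develop polynomial statistics for generalized linear models, with Wasserstein bounds that do not shrink as the posterior contracts. Sharper results are known for regular models. Sufficiently rich moments give nearly efficient estimators (Gallant and Long, 1997), a quantized maximum likelihood estimate is asymptotically sufficient (Hayashi and Tan, 2018), and a recursive Gaussian approximation obeys a Bernstein–von Mises theorem (Lee et al., 2026). These results rely on a nonsingular information matrix. That condition fails in mixtures, hidden Markov models and neural networks whenever components coincide (Watanabe, 2009). The additive sketches of Gribonval et al. (2017) control excess risk for mixtures, under a separation assumption.

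We show that the premise of the EPF is correct in a strong form. An analytic mixing model has a *single* separable approximation that works for all times, all true parameters and all priors, singular points included. It approximates the likelihood of the observations, so no hidden paths are stored. To our knowledge, such a result was not known even for Gaussian mixtures with independent observations. We also show that the exponential dependence on $p$, which Erol et al. list as a limitation, is unavoidable for smooth running sums.

The proof draws on several earlier ideas. Belkin and Sinha (2010) use the Noetherian property to show that finitely many moments identify a distribution. Watanabe (2009) analyzes likelihood ratios at a fixed true parameter by resolution of singularities, and Gassiat and van Handel (2014) bound the entropy of normalized differences of mixtures. We apply resolution to *pairs* of parameters, obtaining a form of the division estimates of Malgrange (1966) that converts absolute error into relative error. We remove the bias using the representation of proper scoring rules by convex functions (Gneiting and Raftery, 2007). Block likelihoods for hidden Markov models go back to Rydén (1994).

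Section 2 defines the models and Section 3 describes the filter. Section 4 states the guarantees and lower bounds, and Section 5 gives examples. The proofs are in the appendices.

## 2 Background

Let $\Omega\subset\mathbb R^p$ be bounded, open and convex, and let the parameter space $\Theta\subset\Omega$ be compact. Fix $\theta_0\in\Theta$ and a compact convex $K\subset\Omega$ whose interior contains $\Theta$. Write $\Omega(r)=\{z\in\mathbb C^p:\operatorname{dist}(z,\Omega)<r\}$. Positive constants $c,C$ depend only on the model and may change from line to line. All sample spaces are standard Borel.

### 2.1 State-space model

Let $(X_t)$ be a stationary Markov chain with transition density $q_\theta(x,x')$ relative to a probability measure $\kappa$. Given the chain, the observations are independent, and $Y_t$ has law $o_\theta(X_t,y)\,O(X_t,dy)$ for a fixed Markov kernel $O$. We assume the following.

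**(S1)** For some $r>0$, $\log q_z(x,x')$ is holomorphic on $\Omega(r)$ and bounded uniformly in $z,x,x'$.

**(S2)** For some measurable $V(y)\ge1$, $\log o_z(x,y)$ is holomorphic on $\Omega(1/V(y))$ with gradient at most $V(y)$. Also, $\sup_{\theta,x}\mathbb E_\theta[e^{aV(Y_t)}\mid X_t=x]<\infty$ for some $a>0$.

Condition (S1) includes the usual strong mixing bounds $0<\sigma_-\le q_\theta\le\sigma_+$. Every known sensor satisfies (S2), with $o_\theta=V=1$.

### 2.2 Analytic models

Our proofs use only three properties of the observations. For $\theta\in\Omega$, let $(Y_t)$ be stationary under $P_\theta$, with positive densities $p_\theta(y_{1:n})$ relative to a product measure. Put $L_0=\ell_0=0$ and

$$
\begin{aligned}
L_n(\theta;y_{1:n})&=\log p_\theta(y_{1:n}),\\
\ell_n(\theta;y_{1:n})&=L_n(\theta;y_{1:n})-L_{n-1}(\theta;y_{1:n-1}),\\
\Delta_n(\theta;y_{1:n+1})&=\ell_{n+1}(\theta;y_{1:n+1})-\ell_n(\theta;y_{2:n+1}).
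\end{aligned}
$$

**Definition 1.** The model is *analytic with exponent* $\beta\in[0,1]$ if there are $r_0,a>0$, $C_0>1$ and $\rho\in(0,1)$ such that the following hold for all $\theta\in\Omega$.

- **(A1)** For measurable $H_n(y_{1:n})\ge1$ with $\mathbb E_\theta e^{aH_n}\le C_0^n$, the function $L_n(\cdot\,;y_{1:n})$ extends holomorphically to $\Omega(r_0H_n^{-\beta})$ with gradient at most $H_n$.
- **(A2)** $|\Delta_n|\le C_0\rho^n$ for $n\ge2$.
- **(A3)** $|P_\theta(B\mid Y_s,\,s\le0)-P_\theta(B)|\le C_0\rho^k$ almost surely, for $k\ge1$ and $B\in\sigma(Y_s,\,s\ge k)$.

**Proposition 1.** *Under (S1) and (S2), the model is analytic with exponent $1$. If $V$ is bounded, it is analytic with exponent $0$. In both cases, $p_\theta(dx_T\mid y_{1:T})$ and $p_\theta(dx_T\mid y_{T-n+1:T})$ differ by at most $\rho^{n-1}$ in total variation.*

The proof is in Appendix A.

### 2.3 Separability

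**Definition 2.** A function $f(\theta;y)$ is *separable of rank at most $m$* if $f(\theta;y)=h(\theta)^\top\phi(y)$, where $h$ and $\phi$ take values in $\mathbb R^m$, $h$ is continuous and $\phi$ is bounded and measurable.

We seek a surrogate log-likelihood, for $T\ge n$, of the form

$$
\hat L_T(\theta)=h(\theta)^\top S_T,\qquad S_T=\phi_0(Y_{1:n})+\sum_{t=n+1}^T\phi(Y_{t-n+1:t}),\tag{1}
$$

where the window $n$ and the functions $h,\phi_0,\phi$ do not depend on $T$.

Taylor truncation has this form but need not stay accurate. Take $x_t=e^\theta+v_t$ with standard Gaussian noise, a uniform prior on $[0,1]$, and true value $\theta^*\in(0,1)$. Every truncation of $e^\theta$ at the origin is increasing and lies below $e^{\theta^*}$ at $\theta^*$. The approximate posterior therefore concentrates strictly to the right of $\theta^*$, and its total variation error tends to one. In particular, the convergence in Theorem 4 of Erol et al. (2013) cannot be uniform in $T$.

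## 3 The separable parameter filter

We keep Taylor coefficients as the statistics and change the way they are combined. Fix a window length $j$ and an accuracy level $n\ge j$. The constants $b,b',b''$ below are chosen sufficiently large, in that order.

Let $G=\{y_{1:j}:H_j\le bn\}$, and let $\mu$ be the law of $Y_{1:j}$ under $\theta_0$, restricted to $G$. Define

$$u_\theta=p_\theta/p_{\theta_0},\qquad v_\theta=\log u_\theta,\qquad r=r_0(bn)^{-\beta}.$$

Cover $K$ by $O(n^{\beta p})$ cubes of half-side $r/(4\sqrt p)$ with centers in $K$. Let $\mathcal E\subset L^2(\mu)$ be spanned by the Taylor coefficients of $u_\theta$ and $v_\theta$ at these centers, of degree less than $M=\lceil b''n\rceil$ in each variable. Then $\dim\mathcal E\le Cn^{(1+\beta)p}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and put $\hat u_\theta=\Pi u_\theta$. With $R=e^{b'n}$, let $\psi$ be the function on $\mathbb R$ that equals $x\log x-x$ for $x\ge1/R$ and satisfies $\psi''(x)=1/\max(x,1/R)$. The approximation to $L_j$, up to a term free of $\theta$, is

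$$
A_j^n(\theta;y)=\mathbf 1_G(y)\,[\Pi\psi'(\hat u_\theta)](y)+\int[\psi(\hat u_\theta)-\hat u_\theta\psi'(\hat u_\theta)]\,d\mu.\tag{2}
$$

It is separable of rank at most $\dim\mathcal E+1$. The projection is applied both before and after the regularized logarithm $\psi'$. Since $\Pi$ is self-adjoint,

$$
\mathbb E_{\theta^*}[A_j^n(\theta^*)-A_j^n(\theta)]
=\int[\psi(\hat u_{\theta^*})-\psi(\hat u_\theta)-\psi'(\hat u_\theta)(\hat u_{\theta^*}-\hat u_\theta)]\,d\mu\ \ge0.\tag{3}
$$

Thus the expectation of $A_j^n$ is maximized at the true parameter, whatever that parameter is.

Write $A_n=A_n^n$ and $A_0=0$. The surrogate for the whole sequence is

$$
\hat L_T(\theta)=A_n(\theta;Y_{1:n})+\sum_{t=n+1}^T\big[A_n(\theta;Y_{t-n+1:t})-A_{n-1}(\theta;Y_{t-n+1:t-1})\big].\tag{4}
$$

Concatenating the features of $A_n$ and $A_{n-1}$ puts (4) in the form (1).

> **Algorithm 1: Separable parameter filter**
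>
> **Input:** window $n$, prior $\pi$, observations $y_1,y_2,\dots$
>
> 1. While $t<n$, store the observations and use their exact likelihood.
> 2. At $t=n$, set $S\leftarrow\phi_0(y_{1:n})$.
> 3. For $t>n$, set $S\leftarrow S+\phi(y_{t-n+1:t})$ and keep only the last $n$ observations.
> 4. For $t\ge n$, report $\hat\pi_t(d\theta)\propto e^{h(\theta)^\top S}\pi(d\theta)$. Given $\theta$, report $p_\theta(dx_t\mid y_{t-n+1:t})$ for the state.

Each update is one evaluation of a fixed function and one vector addition. The statistic does not depend on the prior or on any running estimate of $\theta$.

## 4 Approximating the posterior of the parameters

In Sections 4.1 and 4.2 the model is analytic with exponent $\beta$. For $\theta,\theta^*\in\Theta$, write $\delta f=f(\theta)-f(\theta^*)$ and $\mathbb E_*=\mathbb E_{\theta^*}$.

### 4.1 Approximation on a single window

A small absolute error on each window is not enough, since the errors are added $T$ times. The error must be small relative to the statistical distance between $\theta$ and $\theta^*$.

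Given a pseudometric $d=d(\theta,\theta^*)$ and a function $f$ of the parameter and a window of observations, let $[\![f]\!]$ be the least $\eta$ such that

$$
\|\delta f\|_{L^2(P_{\theta^*})}\le\eta\, d\quad\text{and}\quad|\mathbb E_*\delta f|\le\eta\, d^2\qquad\text{for all }\theta,\theta^*\in\Theta.
$$

This quantity satisfies the triangle inequality and is invariant under time shifts.

**Theorem 1.** *There is a real-analytic $g:\Omega\to[0,1]^k$ such that, with $d=\|g(\theta)-g(\theta^*)\|$:*

*(a) $-\mathbb E_*\delta L_T\ge cTd^2-C$ for all $T$.*

*(b) $[\![\Delta_n]\!]\le Ce^{-cn}$ for all $n\ge0$.*

*(c) For $1\le j\le n$, both $[\![L_j-A_j^n]\!]$ and $\mathbb E_*\sup_{\theta\in\Theta}|\delta(L_j-A_j^n)|$ are at most $Ce^{-n}$.*

The proof is in Appendix B.

### 4.2 Online approximation of the posterior

Let $\Lambda_T(\theta)=\max_\Theta L_T-L_T(\theta)$. Our main result says that the running sums reproduce the entire log-likelihood ratio function with relative error $\varepsilon$, plus an additive error of mean at most $\varepsilon$.

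**Theorem 2.** *Let $0<\varepsilon<1/2$ and $n=\lceil C_1\log(1/\varepsilon)\rceil$, where $C_1$ is a sufficiently large constant. Then $S_T$ has dimension at most $C\log^{(1+\beta)p}(1/\varepsilon)$. For every $\theta^*\in\Theta$ and $T\ge n$ there is a random variable $\xi\ge0$ with $\mathbb E_*\xi\le1$ such that, almost surely,*

$$
|\delta\hat L_T-\delta L_T|\le\varepsilon\,(\Lambda_T(\theta)+\xi)\qquad\text{for all }\theta\in\Theta.\tag{5}
$$

*For i.i.d. observations, the same holds for all $T\ge1$ with the window-one surrogate $\hat L_T=\sum_{t\le T}A_1^n(\theta;Y_t)$.*

Let $\pi_T$ be the exact posterior. We also measure information loss by the Le Cam deficiency

$$
\operatorname{def}(S_T)=\inf_Q\sup_{\theta\in\Theta}\operatorname{TV}\big(Q\operatorname{Law}_\theta(S_T),\ \operatorname{Law}_\theta(Y_{1:T})\big).
$$

Here $Q$ ranges over Markov kernels that generate a full observation sequence from $S_T$ without knowing $\theta$.

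**Theorem 3.** *The surrogates of Theorem 2 have the following properties, with suprema over the times covered there.*

*(a) For every prior $\pi$ on $\Theta$, with $C$ independent of $\pi$,*

$$\sup_T\int\mathbb E_{\theta^*}D_{KL}(\pi_T\,\|\,\hat\pi_T)\,\pi(d\theta^*)\le C\varepsilon.$$

*(b) If $\Theta$ is a box and $\pi$ has a density bounded above and away from zero, then $\sup_T\mathbb E_{\theta^*}D_{KL}(\pi_T\|\hat\pi_T)\le C(\pi,\theta^*)\,\varepsilon$ for every $\theta^*\in\Theta$.*

*(c) $\sup_T\operatorname{def}(S_T)\le C\sqrt\varepsilon$.*

*(d) Under (S1) and (S2), the joint law of $(\theta,X_T)$ reported by Algorithm 1 is within $C\sqrt\varepsilon$ of the exact joint posterior in total variation, averaged as in (a), for every $T$ and $\pi$.*

By (c), every decision problem with bounded loss can be solved from the running sums almost as well as from the full data, uniformly in the parameter. The proofs are in Appendices C and D.

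### 4.3 Lower bounds

The following bounds allow arbitrary processing of $S_T$. For observations in $[0,1]$, call a statistic of the form (1) *smooth* if $\phi$ is $C^1$. Put $\operatorname{def}_\infty(S)=\liminf_T\operatorname{def}(S_T)$.

**Theorem 4.** *There are i.i.d. models on $[0,1]$ with the following properties.*

*(a) For each $p\ge1$, an analytic model with exponent $0$ in which every smooth statistic of dimension $m$ and window one has $\operatorname{def}_\infty(S)\ge c\exp(-Cm^{1/p})$.*

*(b) For each $p\ge2$, an analytic model with exponent $0$ in which every smooth statistic of dimension $m$, with any window, has $\operatorname{def}_\infty(S)\ge c\exp(-Cm^{1/(p-1)})$.*

*(c) A one-parameter model, with density at least $1/2$ and jointly $C^\infty$, in which every smooth statistic of any dimension and window has $\operatorname{def}_\infty(S)>0.19$.*

In the models of (a) and (b), the features of Section 3 are smooth. So in the model of (a), the least number of smooth single-observation sums that achieves deficiency $\varepsilon$ at all times has order exactly $\log^p(1/\varepsilon)$. The proof is in Appendix E.

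## 5 Examples

### 5.1 Finite hidden Markov models

Consider all models with a given finite state space and alphabet whose transition and emission probabilities are at least $\sigma>0$. This family includes the singular points where states become indistinguishable. Proposition 1 applies with bounded $V$.

Here $S_T$ is a function of the first $n$ symbols and the $n$-gram counts. By Theorem 3(c), these data have deficiency at most $Ce^{-cn}$, *for every sequence length*. A direct use of filter forgetting gives a log-likelihood error of order $T\rho^n$, which requires $n$ to grow with $T$.

### 5.2 Gaussian mixtures and neural networks

A finite-state model with Gaussian sensors satisfies (S2) with $V(y)=C(1+\|y\|^2)$, provided the unknown means, covariances and inverse covariances are bounded. Transitions that do not depend on the current state give Gaussian mixtures with weights bounded below. No separation between components is needed.

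A single hidden state covers regression by a fixed tanh network with bounded inputs, bounded weights and Gaussian noise. In all these cases $O(\log^{2p}(1/\varepsilon))$ sums suffice.

### 5.3 Sinusoidal dynamics

Consider the Gibbs density $p(\theta\mid x_{1:T})$ for the stationary chain $X_t=\sin(\theta X_{t-1})+v_t$, $v_t\sim N(0,1)$, studied by Erol et al. Let $\overline\Omega\subset(0,\infty)$, and let $\varphi$ be the standard normal density.

The Markov property gives (A2), and Doeblin's condition gives (A3). The chain $\theta X_t \bmod 2\pi$ has transition density $\sum_{l\in\mathbb Z}\theta^{-1}\varphi((w'+2\pi l)/\theta-\sin w)$, which satisfies (S1). By Appendix A, its stationary density $\varpi_z$ has a bounded holomorphic logarithm.

The stationary density of $X_t$ is $\int\varphi(x-\sin w)\varpi_z(w)\,dw$, so its logarithm has bounded gradient near $\Omega$. The log transition density has derivative at most $C(1+x^2+x'^2)$ on $\Omega(1/(1+|x|))$. Since $X_t^2\le2+2v_t^2$, condition (A1) holds with $H_n=C\sum_t(1+x_t^2)$ and $\beta=1/2$. Thus $O(\log^{3/2}(1/\varepsilon))$ sums suffice at all times.

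## 6 Conclusion

Exact sufficient statistics of fixed dimension are rare. Approximate ones exist for every model satisfying Definition 1, with an error that is uniform in time and a dimension that is polylogarithmic in the accuracy. Identifiability plays no role, whereas analyticity cannot be weakened to smoothness.

The results have limitations. They assume a correctly specified stationary model and a compact parameter space, and the constants are not explicit. They bound the number of real statistics. We do not bound the numerical cost of the integrals that define $h$ and $\phi$, or the cost of sampling from $\hat\pi_T$. The best exponent for unbounded sensors remains open.

# Appendices

## A Proof of Proposition 1

The forgetting argument is standard (Douc et al., 2004). For related analytic continuations, see Han and Marcus (2006) and Tadić and Doucet (2019).

Disintegrate $\kappa(dx)O(x,dy)=\lambda(dy)O^*(y,dx)$. We take densities relative to $\lambda^{\otimes n}$. Then $p_\theta(y_{1:n})$ is the integral of the complete-data density against $\prod_tO^*(y_t,dx_t)$. It is positive, and it is finite after a $\lambda$-null set of observations is discarded.

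**Forgetting.** Doeblin's condition gives (A3). Given a finite stretch of observations, the hidden chain has transition kernels proportional to $q_\theta(x,x')\gamma_t(dx')$, where the measure $\gamma_t$ is free of $x$. Each kernel contracts total variation by $\rho=1-\sigma_-/\sigma_+$; we may assume $\sigma_-<\sigma_+$. Conditioning on earlier observations changes only the initial law of the stretch. This proves the filter bound.

The two predictive state densities that enter $\Delta_n$ are at least $\sigma_-$ and differ by at most $\sigma_+\rho^{n-2}$. This gives (A2).

**Stationary density.** The operator $Q_zf=\int f(x)q_z(x,\cdot)\,\kappa(dx)$ preserves integrals, by analytic continuation. On functions with integral zero, its $L^1$ norm is at most $1-\sigma_-+C\operatorname{dist}(z,\Omega)$. Hence $Q_z^l1$ converges uniformly near $\Omega$ to a holomorphic $\varpi_z$.

The identity $\varpi_z=Q_z\varpi_z$ bounds this limit pointwise, and $\varpi_\theta\ge\sigma_-$. So $\log\varpi_z$ is bounded and holomorphic on some $\Omega(r)$.

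**Exponent one.** Put $H=C\sum_tV(y_t)$. The complete-data log-density $c_z$ is holomorphic on $\Omega(1/H)$ with gradient at most $H$. For $|z-\theta|<1/(4H)$, the ratio

$$p_z/p_\theta=\mathbb E_\theta[e^{c_z-c_\theta}\mid y_{1:n}]$$

is within $e^{1/4}-1$ of $1$ and has gradient at most $e^{1/4}H$. Its logarithm is therefore holomorphic with gradient at most $2H$. Take $H_n=2H$. The exponential moment follows from (S2) by conditioning on the hidden chain.

**Exponent zero.** Let $V$ be bounded and $|z-\theta|<r$. Process the observations in blocks of length $l$. Suppose that the predictive densities of the first state of a block satisfy $|f_z/f_\theta-1|\le1/4$. For small $r$ this holds in the first block.

Let $\mathbb E^y$ be the posterior expectation under $\theta$ given the data up to the end of the block. Let $c_z$ now collect the log transition and sensor factors within the block, and put

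$$w=(f_z/f_\theta)(X_{\rm first})\,e^{c_z-c_\theta}.$$

The block multiplies $p_z/p_\theta$ by $\mathbb E^yw$. The next predictive density is $\mathbb E^y[w\,q_z(X_{\rm last},\cdot)]/\mathbb E^yw$.

For small $lr$, replacing $c_z,q_z$ by $c_\theta,q_\theta$ changes these quantities by $O(lr)$. After the replacement, the ratio differs from the real predictive density by a covariance between functions of $X_{\rm first}$ and $X_{\rm last}$, divided by a number of modulus at least $3/4$. By forgetting, this is $O(\rho^l)$.

Choose $l$ large and then $r$ small. The bound $1/4$ passes to the next block, and $|\mathbb E^yw-1|\le1/2$ for every block, including a final shorter one. Thus $p_z\ne0$ on $\Omega(r)$, and summing logarithms gives $|L_n(z)-L_n(\theta)|\le Cn$. Cauchy's estimate gives (A1) on $\Omega(r/2)$ with $H_n=Cn$. ∎

## B Proof of Theorem 1

### B.1 From absolute to relative error

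**Lemma 1.** *Let $\mathcal F$ be a nonempty family of real-analytic functions on $\Omega$. There are $g=(g_1,\dots,g_k)\in\mathcal F^k$, an integer $\nu\ge1$ and a closed subspace $\mathcal V\subset C^\nu(K)$ with the following properties. The space $\mathcal V$ contains $\mathcal F$ and the constants, and is stable under composition with smooth functions of one variable. Moreover,*

$$
|f(\theta)-f(\theta')|\le C\|f\|_{C^\nu(K)}\,\|g(\theta)-g(\theta')\|\qquad(f\in\mathcal V,\ \theta,\theta'\in\Theta).\tag{6}
$$

*Proof.* If every member of $\mathcal F$ is constant, let $\mathcal V$ be the constants. Otherwise write $\tilde f(\theta,\theta')=f(\theta)-f(\theta')$ and fix $x\in\Theta^2$. The ring of analytic germs at $x$ is Noetherian. So the ideal generated by $\{\tilde f:f\in\mathcal F\}$ is generated by the entries of $\tilde g^x$, for some finite vector $g^x$ of members of $\mathcal F$. The germ $\|\tilde g^x\|^2$ is not identically zero.

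We use Hironaka's theorem in the form stated by Atiyah (1970). For a nonzero real-analytic germ at $x$, there is a proper analytic map $\tau$ from a manifold onto a neighborhood of $x$ with the following property. Around each point of the manifold, in suitable coordinates $w$ centered there, the pullback of the germ is a monomial times a nonvanishing function.

Apply this to $\|\tilde g^x\|^2$, with the neighborhood inside the interior of $K^2$. Nonnegativity makes the exponents even. Cover the compact set $\tau^{-1}(x)$ by the interiors of finitely many closed coordinate cubes $I$, centered on $\tau^{-1}(x)$, on each of which

$$\|\tilde g^x\circ\tau\|\asymp|w^\alpha|$$

for a multi-index $\alpha=\alpha(I)$. By properness, their images cover a neighborhood of $x$. Finitely many such neighborhoods cover $\Theta^2$. Let $g$ concatenate the corresponding $g^x$, let $N$ be the union of the images of all their cubes, and let $\nu\ge1$ bound every $|\alpha|$.

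For $F\in C^\nu(I)$, consider the conditions

$$\partial_i^lF=0\ \text{ on }I\cap\{w_i=0\},\qquad 0\le l<\alpha_i,\quad 1\le i\le 2p.\tag{7}$$

They follow from any bound $|F|\le C_F|w^\alpha|$. Conversely, if they hold, Taylor's formula in each variable in turn gives

$$|F(w)|\le|w^\alpha|\sup_I|\partial^\alpha F|.\tag{8}$$

Define $\mathcal V$ as the set of $f\in C^\nu(K)$ with $|\tilde f|\le C_f\|\tilde g\|$ on $N$ for some finite $C_f$. It is a subspace, contains the constants, and is stable under smooth composition.

Let $f\in\mathcal F$. Ideal membership gives (7) for $\tilde f\circ\tau$ near the center of each cube, and analytic continuation along each hyperplane extends it to the whole cube. By (8), $|\tilde f\circ\tau|\le C_f|w^\alpha|$ on $I$. Applying this to the entries of $g$ shows that $\|\tilde g\circ\tau\|\asymp|w^\alpha|$ on every cube. Hence $\mathcal F\subset\mathcal V$.

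Finally, let $f\in\mathcal V$. Then $\tilde f\circ\tau$ satisfies (7). By (8) and the chain rule, $|\tilde f|\le C\|f\|_{C^\nu(K)}\|\tilde g\|$ on $N$, with $C$ independent of $f$. This proves (6) and shows that $\mathcal V$ is closed. ∎

Apply the lemma to all functions $\theta\mapsto P_\theta(Y_{1:n}\in B)$, where $n\ge1$ and $H_n$ is bounded on $B$. These are analytic by (A1). This defines $g$ and $d$.

On $\{H_n\le h\}$, the map $y\mapsto p_\cdot(y)/p_{\theta_0}(y)$ is bounded and measurable with values in the separable Banach space $C^\nu(K)$. Its $P_{\theta_0}$-integral over every measurable subset lies in $\mathcal V$. Its image in $C^\nu(K)/\mathcal V$ therefore vanishes almost everywhere. Taking logarithms, $L_n(\cdot\,;y)\in\mathcal V$ for almost every $y$. The exceptional set is null under every $P_\theta$, and we ignore it.

It follows that

$$|\delta L_n|\le\min\{CH_n^\nu d,\ \omega(d)H_n\},\tag{9}$$

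where $\omega$ is bounded, nondecreasing and independent of $n$, with $\omega(s)\to0$ as $s\to0$. The first bound is (6) applied to $L_n-L_n(\theta_0)$, together with Cauchy's estimates. For the second, note that $L_n$ takes equal values at pairs with $d=0$. Let $\omega(s)$ be twice the largest distance from a point of $\Theta^2\cap\{d\le s\}$ to $\Theta^2\cap\{d=0\}$. The gradient bound gives the inequality, and compactness gives $\omega(s)\to0$.

### B.2 Part (a)

Each $g_i$ is the probability of an event involving $n_0$ consecutive observations, for a common $n_0$. Let $N_T$ count its occurrences in $Y_{1:T}$. By (A3), the Doob martingale of $N_T$ under $P_\theta$ has increments bounded by $C$. The Azuma–Hoeffding bound gives

$$\log\mathbb E_\theta e^{s(N_T-\mathbb E_\theta N_T)}\le Cs^2T.$$

The variational inequality for KL-divergence then gives, for every real $s$,

$$-\mathbb E_*\delta L_T\ge s(T-n_0+1)\big(g_i(\theta^*)-g_i(\theta)\big)-Cs^2T.$$

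Optimizing over $s$ and $i$ proves (a) for $T\ge2n_0$. Smaller $T$ is absorbed by the constant.

### B.3 Part (b)

Let $H$ be the sum of the functions $H_j$ over the at most four nonempty windows that appear in $\Delta_n$. Hölder's inequality gives $\mathbb E_*e^{aH/4}\le C_0^{n+1}$. Consequently $\|H\|_s\le C_s(n+1)$ for each finite $s$, and $\|e^{tH}\|_4\le e^{Ct(n+1)}$ for $0\le t\le a/16$.

For $n\ge2$, we have $\|\Delta_n\|_{C^0(K)}\le C_0\rho^n$ and $\|\Delta_n\|_{C^{2\nu}(K)}\le CH^{2\nu}$. The standard interpolation inequality $\|f\|_{C^\nu}\le C\|f\|_{C^0}^{1/2}\|f\|_{C^{2\nu}}^{1/2}$ and (6) give

$$|\delta\Delta_n|\le C\rho^{n/2}H^\nu d.$$

For $n=0,1$ the same bound follows from (9). Thus $\|\delta\Delta_n\|_2\le Ce^{-c_1n}d$ for some $c_1>0$.

For the mean, put $D=\delta\ell_{n+1}(Y_{1:n+1})$, $D'=\delta\ell_n(Y_{2:n+1})$ and $\chi(x)=e^x-1-x$. Both $e^D$ and $e^{D'}$ have mean one, so

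$$\mathbb E_*\delta\Delta_n=\mathbb E_*[\chi(D')-\chi(D)].$$

By (9) and $|\chi'(x)|\le|x|e^{|x|}$, the integrand has modulus at most $|\delta\Delta_n|\cdot CdH^\nu e^{\omega(d)H}$. For small $d$, Hölder's inequality yields

$$|\mathbb E_*\delta\Delta_n|\le Cd^2(n+1)^\nu e^{-c_1n+C\omega(d)(n+1)}.$$

This is at most $Ce^{-cn}d^2$ when $d\le d_0$, for a constant $d_0>0$ independent of $n$. When $d>d_0$, the $L^2$ bound already gives the claim.

### B.4 Part (c)

Write $L=L_j$, $H=H_j$ and $A=A_j^n$. We pass through the intermediate function $B(\theta;y)=\mathbf 1_Gv_\theta-P_\theta(G)$.

**Truncation.** Choose $b$ so that $\mathbb E_\theta[e^{aH/2};G^c]\le C_0^ne^{-abn/2}\le e^{-2n}$. With $D=\delta L$,

$$\delta(L-B)=D\mathbf 1_{G^c}-\mathbb E_*[(e^D-1);G^c],\qquad\mathbb E_*\delta(L-B)=-\mathbb E_*[\chi(D);G^c].$$

If $\omega(d)\le a/4$, then (9) gives $D^2e^{|D|}\le Cd^2e^{aH/2}$ and $|e^D-1|\le Cd\,e^{aH/2}$. Since $0\le\chi(D)\le D^2e^{|D|}$, the $L^2$ norm is at most $Ce^{-n}d$ and the mean has modulus at most $Ce^{-n}d^2$.

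For every $\theta$ we also have $|\delta(L-B)|\le CH\mathbf 1_{G^c}+e^{-2n}$, and the right side has $L^2$ norm at most $Ce^{-n}$. This handles the remaining pairs, for which $d$ is bounded below, and it also handles the supremum. So both bounds in (c) hold for $L-B$.

**Projection.** On $G$, the functions $u_z,v_z$ are holomorphic on $\Omega(r)$. By (A1) and (9), we can choose $b'$ so that

$$|u_z|\le R,\qquad|v_z|\le R,\qquad u_\theta\ge1/R,\qquad|\delta u|\le Rd.$$

On each covering cube, Cauchy's estimates bound the Taylor remainders and their derivatives of order at most $\nu$ by $CRr^{-\nu}2^{-M}$, uniformly on $G$. Choose $b''$ so that this is at most $\eta=e^{-n}R^{-4}$. In particular $\|\hat u_\theta-u_\theta\|_\mu\le\eta$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

Let $e$ be a unit vector orthogonal to $\mathcal E$. The function $\theta\mapsto\int e\,u_\theta\,d\mu$ is a Bochner integral of members of $\mathcal V$, so it lies in $\mathcal V$. Its $C^\nu$ norm is at most $C\eta$, because $e$ annihilates every Taylor coefficient that we kept. Apply (6) and take the supremum over $e$. The same argument applies to $v$, so

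$$\|(\mathrm{Id}-\Pi)\delta u\|_\mu+\|(\mathrm{Id}-\Pi)\delta v\|_\mu\le C\eta d.\tag{10}$$

**Mean.** Put $x_s=u_{\theta^*}+s\,\delta u$ and $\hat x_s=\Pi x_s$, so that $\|\hat x_s-x_s\|_\mu\le\eta$ for $s\in[0,1]$. The function $B$ is (2) with $\Pi$ replaced by the identity. By (3) and Taylor's formula,

$$\mathbb E_*\delta(B-A)=\int_0^1s\int\big[\psi''(\hat x_s)(\delta\hat u)^2-\psi''(x_s)(\delta u)^2\big]\,d\mu\,ds.$$

The function $\psi''$ is bounded by $R$ and is $R^2$-Lipschitz. Therefore (10) gives

$$|\mathbb E_*\delta(B-A)|\le R\cdot C\eta d\cdot2Rd+R^2\eta\,(Rd)^2\le Ce^{-n}d^2.\tag{11}$$

**Variance.** Since $v_\theta=\psi'(u_\theta)$,

$$\delta[\psi'(\hat u)]-\delta v=\int_0^1[\psi''(\hat x_s)\,\delta\hat u-\psi''(x_s)\,\delta u]\,ds.$$

The same two properties of $\psi''$ bound its $L^2(\mu)$ norm by $CR^3\eta d$. Put $w_\theta=\Pi\psi'(\hat u_\theta)-v_\theta$. Then (10) gives $\|\delta w\|_\mu\le CR^3\eta d$.

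The difference $A-B-\mathbf 1_Gw$ does not depend on $y$, so

$$\delta(A-B)=\mathbf 1_G\delta w-\mathbb E_*[\mathbf 1_G\delta w]+\mathbb E_*\delta(A-B).\tag{12}$$

On $G$ we have $P_{\theta^*}\le R\mu$. As $d$ is bounded, (11) and (12) give $[\![A-B]\!]\le Ce^{-n}$.

**Supremum.** Let $t_\theta\in\mathcal E$ be a Taylor approximation with $|t_\theta-v_\theta|\le\eta$. Then

$$w_\theta=\Pi(\psi'(\hat u_\theta)-t_\theta)+(t_\theta-v_\theta),$$

and the first term has norm at most $2R\eta$. For an orthonormal basis $(e_i)$ of $\mathcal E$, this gives $\sup_\theta|w_\theta|\le\eta+2R\eta(\sum_ie_i^2)^{1/2}$ on $G$. Its expectation over $G$ is at most $\eta+2R\eta\sqrt{R\dim\mathcal E}\le Ce^{-n}$. Equations (11) and (12) finish the proof. ∎

## C Proof of Theorem 2

Fix $\theta^*$ and $T$.

**Sums of a separable function.** Let $f$ have rank at most $m$ and window $j$. Let $F$ be its sum over at most $T$ consecutive windows. Choose an orthonormal basis $(e_i)$ of the span of its centered features in $L^2(P_{\theta^*})$. By Cauchy–Schwarz, almost surely and for all $\theta$,

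$$|\delta F-\mathbb E_*\delta F|\le[\![f]\!]\,d\sqrt T\,Z,\qquad Z^2=\frac1T\sum_i\Big(\sum_te_i(Y_{t-j+1:t})\Big)^2.\tag{13}$$

Under (A3), square-integrable functions of windows separated by a lag $l\ge1$ have correlation at most $2(C_0\rho^l)^{1/2}$ in modulus (Ibragimov, 1962). Hence $\mathbb E_*Z^2\le Cmj$. Also $|\mathbb E_*\delta F|\le T[\![f]\!]d^2$.

**Telescoping.** Put $s_0=0$ and $s_j=A_j(y_{1:j})-A_{j-1}(y_{1:j-1})$. For $j\ge0$, define

$$f_j(y_{1:j+1})=s_{j+1}(y_{1:j+1})-s_j(y_{2:j+1}),\qquad F_j=\sum_{t=j+1}^Tf_j(Y_{t-j:t}).$$

Thus $f_j$ is $\Delta_j$ with each $L_i$ replaced by $A_i$. Its rank is polynomial in $j$, and Theorem 1(b,c) gives $[\![f_j]\!]\le Ce^{-cj}$. After reducing $c$ to absorb polynomial factors, (13) gives

$$|\delta F_j-\mathbb E_*\delta F_j|\le e^{-cj}d\sqrt T\,Z_j,\qquad\mathbb E_*Z_j^2\le C,\qquad|\mathbb E_*\delta F_j|\le Ce^{-cj}Td^2.\tag{14}$$

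Summing over $j$ at each fixed $t$ shows that $\hat L_T=\sum_{j<n}F_j$ and $A_T=\sum_{j<T}F_j$. Therefore

$$L_T-\hat L_T=(L_T-A_T)+\sum_{j=n}^{T-1}F_j.$$

The variable $W=\sup_\theta|\delta(L_T-A_T)|$ has mean at most $Ce^{-T}$. Using $2d\sqrt T Z_j\le Td^2+Z_j^2$ in (14), we obtain

$$|\delta L_T-\delta\hat L_T|\le Ce^{-cn}(Td^2+\zeta_1)\quad\text{for all }\theta,\qquad\mathbb E_*\zeta_1\le C,\tag{15}$$

where $\zeta_1=e^TW+\sum_{j=n}^{T-1}e^{-c(j-n)}Z_j^2$.

**Comparison with the likelihood.** The same decomposition, started at $j=0$, gives $|\mathbb E_*\delta L_T|\le CTd^2$ and

$$|\delta L_T-\mathbb E_*\delta L_T|\le W+\mathbb E_*W+d\sqrt T\sum_{j<T}e^{-cj}Z_j.$$

The last sum has bounded second moment. Theorem 1(a) and Young's inequality now give $cTd^2-\zeta_2\le-\delta L_T\le CTd^2+\zeta_2$ for all $\theta$, where $\zeta_2\ge0$ and $\mathbb E_*\zeta_2\le C$. In particular $0\le\Lambda_T(\theta^*)\le\zeta_2$, and so

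$$cTd^2-\zeta_2\le\Lambda_T(\theta)\le CTd^2+2\zeta_2.\tag{16}$$

Combining (15) and (16) bounds the error by $Ce^{-cn}(\Lambda_T(\theta)+\zeta_1+\zeta_2)$. For large $C_1$, this proves (5).

For i.i.d. observations, use instead the identity

$$L_1-A_1^n=(L_1-A_1^{n+T})+\sum_{j=n}^{n+T-1}(A_1^{j+1}-A_1^j),$$

summed over the $T$ observations. The first term contributes an expected supremum of at most $CTe^{-n-T}\le Ce^{-n}$. The others satisfy (14). So (15) holds, and the rest is unchanged. ∎

## D Proof of Theorem 3

Put $\varrho=\delta\hat L_T-\delta L_T$, so that $\hat\pi_T\propto e^\varrho\pi_T$. By (5) and Jensen's inequality,

$$D_{KL}(\pi_T\|\hat\pi_T)=\log\pi_T(e^\varrho)-\pi_T(\varrho)\le2\varepsilon\xi+4\varepsilon\log\pi_T(e^{\Lambda_T/2}).$$

Now $\pi_T(e^{\Lambda_T/2})=\pi(e^{-\Lambda_T/2})/\pi(e^{-\Lambda_T})$. By (16), this is at most $Ce^{5\zeta_2/2}\,\Gamma_T(\theta^*)$, where

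$$\Gamma_T(\theta^*)=\frac{\int e^{-cTd(\theta,\theta^*)^2}\,\pi(d\theta)}{\pi\{\theta:Td(\theta,\theta^*)^2\le1\}}.$$

Hence $\mathbb E_*D_{KL}(\pi_T\|\hat\pi_T)\le C\varepsilon(1+\Gamma_T(\theta^*))$.

**(a)** Partition $\mathbb R^k$ into a grid of cubes of diameter $T^{-1/2}$, and pull it back under $g$ to a partition of $\Theta$. For $\theta^*$ in a cell $I$, the denominator of $\Gamma_T$ is at least $\pi(I)$. Thus

$$\int\Gamma_T\,d\pi\le\int\sum_{I:\,\pi(I)>0}\ \sup_{\theta^*\in I}e^{-cTd(\theta,\theta^*)^2}\,\pi(d\theta)\le C,$$

because the sum is bounded by a Gaussian sum over a fixed lattice in $\mathbb R^k$.

**(b)** Let $F=d(\cdot,\theta^*)^2$. If $F\equiv0$, then $\Gamma_T=1$. Otherwise we use the volume asymptotics of Watanabe (2009, Theorem 7.1). For a nonnegative, nonzero analytic function with a zero in a compact box, the volume of $\{F\le s\}$ in the box has order $s^\lambda\log^l(1/s)$ as $s\to0$, for some $\lambda>0$ and integer $l\ge0$.

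It follows that $\pi\{F\le2s\}\le C(\pi,\theta^*)\,\pi\{F\le s\}$ for all $s>0$. Summing over dyadic shells bounds $\Gamma_T(\theta^*)$ uniformly in $T$.

**(c)** Le Cam's randomization criterion (Le Cam, 1964) applies to dominated experiments on standard Borel spaces. It identifies the deficiency with the supremum of the excess Bayes risk, over finitely supported priors and finite decision problems with losses in $[0,1]$. The decision that is optimal under $\hat\pi_T$ depends only on $S_T$. Its excess risk is at most $2\,\mathbb E\operatorname{TV}(\pi_T,\hat\pi_T)$. By (a) and Pinsker's inequality, this is at most $C\sqrt\varepsilon$ for every prior.

**(d)** By Proposition 1, the joint error is at most $\operatorname{TV}(\pi_T,\hat\pi_T)+\rho^{n-1}$. Use (a) and Pinsker's inequality, with $C_1$ large enough that $\rho^{n-1}\le\varepsilon$. ∎

## E Proof of Theorem 4

Let $\Phi$ be the standard normal distribution function. Given a smooth statistic and a continuous positive density $q$ on $[0,1]$, put

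$$\phi^{(1)}(y)=\sum_{i=1}^n\big(\mathbb E_q[\phi(Y_{1:n})\mid Y_i=y]-\mathbb E_q\phi\big).$$

Let $\mathcal H_q\subset L^2(q)$ be the span of its $m$ coordinates.

**Lemma 2.** *Suppose the model contains $q$ and, for all large $T$, a density $q_T=q\,(1+T^{-1/2}(f+o(1)))$. Here the remainder is uniform, $f$ is bounded, and $\|f\|_{L^2(q)}=1$. Let $\gamma$ be the norm of the projection of $f$ onto $\mathcal H_q$. Then*

$$\operatorname{def}_\infty(S)\ge\Phi(1/2)-\Phi(\gamma/2)\ge(1-\gamma^2)/12.$$

*Proof.* The log-likelihood ratio of the full sample converges to $N(-1/2,1)$ under $q$. So the total variation distance between the two laws of $Y_{1:T}$ tends to $2\Phi(1/2)-1$. By the triangle inequality, it suffices to show that the distance between the two laws of $S_T$ has limit superior at most $2\Phi(\gamma/2)-1$.

The laws of the first and last $n$ observations differ by $o(1)$. We condition on these observations and prove the bound for each fixed value. Dominated convergence then removes the conditioning.

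Center $S_T$ by its conditional mean under $q$ and divide by $\sqrt T$. The central limit theorem for bounded, finitely dependent variables gives the weak limits $N(0,\Sigma)$ and $N(b,\Sigma)$, where $b=\mathbb E_q[f\phi^{(1)}]$. Projecting the sum onto sums of functions of single observations shows that $\Sigma\succeq\operatorname{Cov}_q(\phi^{(1)})$. Hence $|x^\top b|\le\gamma\sqrt{x^\top\Sigma x}$ for every $x$. The two limits are therefore within $2\Phi(\gamma/2)-1$ in total variation.

It remains to upgrade weak convergence to convergence in total variation. For $n<t\le T-n$, the derivative $\partial S_T/\partial y_t$ is a fixed continuous function of $y_{t-n+1:t+n-1}$. Let $\mathcal W$ be the span of its values. The centered statistic lies in $\mathcal W$, so we may assume $\dim\mathcal W>0$.

Choose $\dim\mathcal W$ configurations in $(0,1)^{2n-1}$ whose derivative vectors form a basis of $\mathcal W$. Concatenate them into a reference block, and call their central coordinates *pivots*. Fill the unconditioned times with disjoint blocks of this length. Given all non-pivot coordinates, the blocks contribute independent summands. We subtract from each summand its value at the reference pivots.

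With probability at least $c$, the non-pivot coordinates of a block are close to the reference block. In that case the inverse function theorem shows that the law of its summand dominates $c$ times the uniform law on a fixed centered ball in $\mathcal W$. In this paragraph and the next, constants may depend on $\phi$. They hold under both $q$ and $q_T$.

Split off these uniform components independently across blocks. Outside an event of probability $o(1)$, we obtain

$$S_T=S_T'+U_1+\dots+U_{\lfloor cT\rfloor},$$

where the $U_i$ are i.i.d. uniform on the ball and independent of $S'_T$. By the local limit theorem for bounded densities, $T^{-1/2}\sum_iU_i$ converges in total variation to a nondegenerate Gaussian on $\mathcal W$. So each normalized law is within $o(1)$ of a convolution with that fixed Gaussian. Such convolutions have bounded, equicontinuous densities. Their weak convergence implies pointwise convergence of densities, and Scheffé's lemma completes the proof. ∎

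Let $e_j(y)=\sqrt2\cos(2\pi jy)$ for $j\ge1$. Reindex these functions by $\alpha\in\{1,2,\dots\}^k$ in order of increasing $|\alpha|$, and define

$$F_k(\vartheta;y)=\sum_\alpha e^{-|\alpha|}\,e_\alpha(y)\prod_{i=1}^k\cos(\alpha_i\vartheta_i).$$

This function is smooth in $y$, and is bounded and holomorphic for $|\operatorname{Im}\vartheta_i|<1/2$.

Let $\mathcal H\subset L^2[0,1]$ have dimension at most $m+1$, and put $J=\lceil(m+2)^{1/k}\rceil$. Bessel's inequality gives

$$\sum_{\alpha\in\{1,\dots,J\}^k}\operatorname{dist}(e_\alpha,\mathcal H)^2\ge J^k-m-1\ge1.$$

Average over $\vartheta\in[0,\pi]^k$ and use orthogonality of the cosines. For some $\vartheta$,

$$\operatorname{dist}(F_k(\vartheta;\cdot),\mathcal H)^2\ge2^{-k}e^{-2kJ}.\tag{17}$$

The same argument, with sines in the first coordinate, gives (17) for $\partial_{\vartheta_1}F_k$.

**(a)** Take $p_\theta\propto\exp F_p(\theta;\cdot)$ on $\Theta=[-1,4]^p$. Let $\mathcal H=\operatorname{span}(1,\phi_1,\dots,\phi_m)$, and choose $\theta$ by (17) for $\partial_{\theta_1}F_p$. Put $q=p_\theta$, and let $f$ be the normalized score in the first coordinate.

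For window one, $\mathcal H_q\subset\mathcal H$. The densities are uniformly bounded above and below, and the scores are uniformly bounded. So $1-\gamma^2\ge c\exp(-Cm^{1/p})$, and Lemma 2 applies.

**(b)** Take $p_{(s,\vartheta)}\propto\exp(sF_{p-1}(\vartheta;\cdot))$ on $[0,1]\times[0,\pi]^{p-1}$. At $s=0$ the density is $q=1$ for every $\vartheta$. Hence $\mathcal H_q$ does not depend on $\vartheta$, whatever the window. Apply (17) with $\mathcal H=\mathcal H_q$, and then Lemma 2 with $f$ proportional to $F_{p-1}(\vartheta;\cdot)$.

**(c)** Choose nonzero smooth functions $b_j\ge0$ with compact supports in $(2^{-j-1},2^{-j})$. Make their amplitudes decrease fast enough that

$$p_\theta(y)=1+\sum_jb_j(\theta)e_j(y),\qquad\theta\in[0,1],$$

is jointly $C^\infty$ and at least $1/2$. For each $j$, this model contains $q=1$ and $1+T^{-1/2}e_j$ for all large $T$. The projections of $e_j$ onto the finite-dimensional space $\mathcal H_q$ tend to zero. Lemma 2 gives $\operatorname{def}_\infty(S)\ge\Phi(1/2)-1/2>0.19$. ∎
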